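\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\be}{\mathbf e}
\newcommand{\eu}{\mathrm e}
\newcommand{\V}{\mathcal V}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Minimax Rate of Unweighted Data Selection\\ for Least Squares at Finite Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selector chooses $n$ rows of a dataset with $d$ features and normalized leverage at most $\kappa$, and least squares is fitted to them without weights. The excess loss, relative to the optimal loss, is known to be of order $d\kappa/n$ when $n\to\infty$ with $d$ and $\kappa$ fixed. We study finite budgets, with constants that depend on no parameter. For a selector that does not see the labels, the minimax ratio is of order
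\[
 \min\Big\{d,\ \frac{d\kappa\,n}{(n-d+1)^2}\Big\}
\]
at every budget $n\ge d$ outside the window $\kappa<n-d+1<(\kappa d^2)^{1/3}$. The upper bound holds at all budgets, has no logarithmic factor, and is attained by a polynomial-time exchange procedure. The lower bound shows that the ratio has a double pole at the interpolation threshold, where independent noise gives a simple pole: in high dimension, $(1+\varepsilon)d$ rows cost order $\kappa/\varepsilon^2$ under every label-blind rule. For every $n\ge2d$ the rate $\min\{d,d\kappa/n\}$ holds both with and without labels, so that labels are worth at most an absolute constant factor. Finally, the label-blind ratio is $(1+o(1))\,d\kappa/n$ as soon as $n/(d\kappa)\to\infty$, uniformly in $d$ and $\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data selection asks how well a fixed learning rule can perform on a dataset when it is trained on a few well-chosen examples \citep{hanneke2025erm,hanneke2025open}. For unweighted least squares with $d$ features, rows of very large leverage keep the worst-case excess ratio at $d$, however large the budget is; see \citet[Section~1]{borodow2026} for the history. The natural question is therefore how the ratio depends on the budget once the leverage is bounded.

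\citet{borodow2026} answered this question in the limit of large budgets. If the dimension $d$ and the leverage bound $\kappa$ are fixed and $n\to\infty$, the best label-blind selector has ratio $(1+o(1))\,d\kappa/n$, and seeing the labels improves this by a factor of at most two. The label-blind upper bound there uses a matrix Chernoff inequality and needs $n$ to be at least of order $d\kappa\log d$. It does not cover budgets proportional to the dimension, or the passage from the ratio $d$ to the ratio $d\kappa/n$. This paper determines the rate in these regimes. Near $n=d$ the asymptotic formula turns out to be wrong by the square of $n/(n-d)$.

\paragraph{Setting.} The rows are $(x_i,y_i)\in\R^d\times\R^m$, the features have second moment $\Sigma$, and every leverage $x_i^\top\Sigma^{-1}x_i$ is at most $d\kappa$. Rows may be selected repeatedly. Following \citet{borodow2026}, we write $A^{(m)}_{d,\kappa}(n)$ for the minimax excess ratio of a selector that sees the labels, and $B_{d,\kappa}(n)$ for the minimax expected ratio of a randomized selector that sees only the features. The latter does not depend on $m$. Throughout,
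\[
 s=n-d+1,\qquad z=\frac{d\kappa}n,
\]
and $\asymp$ denotes equality up to absolute constant factors.

\paragraph{Results.} Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:law}
 B_{d,\kappa}(n)\ \asymp\ \min\Big\{d,\ \frac{d\kappa\,n}{s^2}\Big\}\qquad\text{unless}\quad\kappa<s<(\kappa d^2)^{1/3}.
\end{equation}
The excluded window contains no budget $n\ge2d$, and for fixed $\kappa$ it contains only $O(d^{2/3})$ budgets. We prove the following.
\begin{itemize}
\item \emph{Without labels} (Theorem~\ref{thm:blind}). For every design and every $n\ge d$, an efficient label-blind rule has expected excess loss at most $8(n+1)/s^2$ times the average of leverage times squared residual. No assumption on the design or the labels is needed.
\item \emph{One label} (Theorem~\ref{thm:one}). At every budget, $A^{(1)}_{d,\kappa}(n)\ge\frac1{96}\min\{d,d\kappa/s\}$.
\item \emph{The leading constant} (Theorem~\ref{thm:const}). If $z<\frac12$, then $1-\sqrt z\le B_{d,\kappa}(n)/z\le(1-2z)^{-2}$.
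\item \emph{A barrier near interpolation} (Theorem~\ref{thm:barrier}). With $m$ labels, the term $d\kappa/s$ in the lower bound can be multiplied by $\min\{m,\,n/s,\,\sqrt{s/\kappa}\}$, up to an absolute constant. A label-blind selector faces all $m$ at once, which gives the lower bound in \eqref{eq:law}.
\item \emph{Value of labels} (Corollary~\ref{cor:value}). The quotient $B/A$ is bounded by an absolute constant for all $n\ge2d$, and by $2+O(z)$ for small $z$.
\end{itemize}
Table~\ref{tab:rates} lists the regimes. For a single label and $n-d=o(d)$ our bounds do not match in general; see Section~\ref{sec:disc}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Budget & $B_{d,\kappa}(n)$ & $A^{(m)}_{d,\kappa}(n)$\\
\midrule
$s\le\kappa$ & $\asymp d$ & $\asymp d$\\
$n<2d$ and $s^3\ge\kappa d^2$ & $\asymp\kappa d^2/s^2$ & $\asymp\kappa d^2/s^2$ if $m\ge n/s$\\
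$n\ge2d$ and $s\ge\kappa$ & $\asymp d\kappa/n$ & $\asymp d\kappa/n$\\
$n/(d\kappa)\to\infty$ & $(1+o(1))\,d\kappa/n$ & at least $(\frac12-o(1))\,d\kappa/n$\\
\bottomrule
\end{tabular}
\caption{Minimax excess ratios, with $s=n-d+1$. All statements are uniform in $d$, $m$ and $\kappa$.}\label{tab:rates}
\end{table}

\paragraph{Exchanging rows.} Volume sampling alone does not attain \eqref{eq:law}. Let the features be the $d+1$ vertices of a centered regular simplex and let all labels equal one. A volume sample of size $n$, with repetition, misses a vertex with probability $(1-\frac1{d+1})^{n-d}$, and its ratio is then $d$. It therefore needs order $d\log d$ rows to reach a bounded ratio. We start from a volume sample and repeatedly add a row that the sample covers badly and delete a row that it covers well. Adding a row lowers a nonnegative potential, on average, in proportion to the current excess loss on the \emph{full} dataset. The excess loss is therefore small at a typical step. No bound on the smallest eigenvalue of the selected design is used.

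\paragraph{Why the pole is double.} A Gaussian design with $d+s$ rows has about $s$ weak directions, with eigenvalues of order $s^2/d$. Independent noise puts a fraction $s/d$ of its energy into these directions, which leads to the familiar risk $d/s$. Our construction puts a constant fraction there. It attaches large simplices to the Gaussian design. Each acts as a single row that the selector cannot afford to omit, and its scale is tuned to the weak directions. The selector can try to choose Gaussian rows whose weak directions avoid the simplices, but if there are enough simplices, no such choice exists.

\paragraph{Related work.} The closest work is \citet{borodow2026}. We take from it the two minimax problems, a device that excludes singular selections, and the design and the two label families behind the lower bounds for small $z$. Theorem~\ref{thm:const} is a version of its Theorem on label-blind selection that is uniform in $d$ and $\kappa$. Guarantees for unweighted fits to independent samples need a logarithmic oversampling factor in general \citep{hsu2014,raskutti2016}. Volume sampling has ratio at most $d$ with $d$ rows, and risk at most $d/s$ times the noise variance in a correctly specified linear model \citep{derezinski2017,derezinski2018reverse}. Its limitations for arbitrary labels were shown by \citet{derezinski2018}.

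If the fit may use weights, $O(d/\varepsilon)$ label-blind rows give ratio $\varepsilon$ \citep{chen2019}. \citet{dolbeault2023} obtain weighted fits with excess ratio $(1+o(1))\,d/n$ for large $n/d$, and with loss ratio $O(d^2/s^2)$ near interpolation. The weights in these methods are adapted to the sample, and the guarantees do not survive their removal, since they do not involve $\kappa$. Weighted selection with labels is studied by \citet{boutsidis2013}, \citet{zhang2026} and \citet{liu2026}, among others. We know of no earlier lower bound with a double pole for the excess loss of selected least squares.

Our deletion step is reverse iterative volume sampling \citep{derezinski2018reverse}. Randomized exchanges with similar probabilities are used for experimental design by \citet{lau2020}, and the potential is the one used to analyze recursive least squares \citep{lai1982}. The determinant calculations extend those of \citet{derezinski2022}. The barrier relies on estimates of \citet{szarek1990,szarek1991} for Gaussian matrices.

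\paragraph{Organization.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:blind} proves the upper bound, Section~\ref{sec:one} the lower bound for one label, and Section~\ref{sec:const} treats the leading constant. Section~\ref{sec:barrier} gives the barrier and the main theorem, and Section~\ref{sec:disc} lists what remains open. Two proofs are deferred to the appendices.

\section{Setting and reductions}\label{sec:setting}

Let $m,d\ge1$ and $n\ge d$ be integers and let $\kappa\ge1$ be real.

\paragraph{Datasets and selections.} A dataset has rows $(x_i,y_i)\in\R^d\times\R^m$, $i\in[N]$, with $\Sigma=N^{-1}\sum_ix_ix_i^\top$ nonsingular. Its features form its \emph{design}. We also describe datasets by rows with rational masses. The loss is $L(W)=N^{-1}\sum_i\|y_i-Wx_i\|^2$, with minimizer $W^*$, minimum $L^*$ and residuals $e_i=y_i-W^*x_i$. The \emph{leverage} of $x$ is $\ell(x)=x^\top\Sigma^{-1}x$, and the \emph{normalized leverage} of the design is $\max_i\ell(x_i)/d$. Put
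\[
 \V_j=\frac1N\sum_i\ell(x_i)^j\,\|e_i\|^2\qquad(j=1,2).
\]
If the normalized leverage is at most $\kappa$, then $\V_j\le(d\kappa)^jL^*$.

A \emph{selection} is a list of exactly $n$ rows, with repetitions allowed. It is \emph{nonsingular} if $G=\sum x_ix_i^\top$, summed over the list, is nonsingular. Its fit $\hat W$ is the unweighted least-squares solution of minimum norm, and its \emph{excess ratio} is $\rho=(L(\hat W)-L^*)/L^*$.

\begin{definition}[\citealp{borodow2026}]
Let
\[
 A^{(m)}_{d,\kappa}(n)=\sup_X\ \sup_Y\ \min_S\ \rho(S),\qquad
 B^{(m)}_{d,\kappa}(n)=\sup_X\ \inf_Q\ \sup_Y\ \E_{S\sim Q}\,\rho(S).
\]
Here $X$ is a design with $N>d$ rows and normalized leverage at most $\kappa$, $Y$ is a family of labels in $\R^m$ with $L^*>0$, $S$ is a selection, and $Q$ is a law on selections.
\end{definition}

Both quantities are nondecreasing in $\kappa$, so in lower bounds we may take $\kappa$ rational. They are nondecreasing in $m$, because labels can be padded with zeros.

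\begin{lemma}\label{lem:reduce}
Neither quantity changes if only nonsingular selections are allowed. Moreover $A^{(m)}_{d,\kappa}(n)\le B^{(m)}_{d,\kappa}(n)=B^{(1)}_{d,\kappa}(n)=:B_{d,\kappa}(n)$.
\end{lemma}

\begin{proof}
A design has finitely many selections. Choose $v\in\R^d$ outside the range of every singular $G$, and add $\omega\langle v,x_i\rangle$ to the first label of each row. This changes neither $L^*$ nor the ratio of a nonsingular selection. The minimum-norm fit of a singular selection lies in the range of its $G$, so its ratio tends to infinity with $\omega$. This proves the first statement.

The inequality $A\le B$ is immediate. The excess loss and $L^*$ are sums over the $m$ labels, and a nonsingular selection fits a label with zero optimal loss exactly. So a law $Q$ that guarantees a ratio for one label guarantees it for $m$ labels.
\end{proof}

In upper bounds we use nonsingular selections only. By additivity we may take $m=1$, and by a linear change of the features we may take $\Sigma=I$. Writing $\av{\cdot}$ for the average over the dataset, we then have $\av{xx^\top}=I$ and $\av{xe}=0$, and the excess loss of a selection is
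\begin{equation}\label{eq:u}
 \|u\|^2,\qquad u=G^{-1}\sum_ix_ie_i .
\end{equation}

\section{Selection without labels}\label{sec:blind}

For a nonsingular list let $h(x)=x^\top G^{-1}x$ and $\gamma=\av{1+h}$, and let $H_{ij}=x_i^\top G^{-1}x_j$ be its hat matrix, an orthogonal projection of rank $d$. An \emph{exchange} transforms a list of $n$ rows in two steps.
\begin{enumerate}
\item[(E1)] Append a row of the dataset, taking row $i$ with probability $(1+h(x_i))/(N\gamma)$.
\item[(E2)] Delete one of the $n+1$ entries, taking entry $i$ with probability $(1-H_{ii})/s$, where $H$ is the hat matrix of the longer list.
\end{enumerate}
An entry with $H_{ii}=1$ is never deleted, so the list stays nonsingular. A \emph{volume sample} is a list in $[N]^n$ drawn with probability proportional to $\det G$.

The \emph{exchange sampler} draws a volume sample $S_0$ and an independent uniform $t\in\{0,\dots,s-1\}$, and performs $t$ exchanges. It returns the resulting list $S_t$ with probability $1/\gamma(S_t)$, and otherwise starts again. It never reads a label.

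\begin{theorem}[Label-blind selection]\label{thm:blind}
For every design, every $n\ge d$ and all labels, the exchange sampler satisfies
\[
 \E\,L(\hat W)-L^*\ \le\ \frac{8(n+1)}{s^2}\,\V_1 .
\]
Its expected number of rounds is at most $1+2d/s$. Moreover
\[
 B_{d,\kappa}(n)\le\min\Big\{d,\ \frac{8\,d\kappa\,(n+1)}{s^2}\Big\}.
\]
\end{theorem}

Up to order, a volume sample consists of a volume sample of size $d$ and $n-d$ independent uniform rows \citep{derezinski2022}. Each round therefore takes a number of arithmetic operations and categorical draws that is polynomial in $N$, $d$ and $n$.

For the proof let $m=1$ and $\Sigma=I$, so that $\gamma=1+\tr G^{-1}$. We follow two nonnegative potentials,
\[
 \Phi=u^\top Gu=\sum_{i,j}H_{ij}e_ie_j,\qquad\Psi=\sum_iH_{ii}e_i^2 .
\]

\begin{lemma}\label{lem:start}
A volume sample has $\E G^{-1}\preceq I/s$ and $\E\Phi=\E\Psi=\V_1$.
\end{lemma}

\begin{proof}
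Let $\E_0$ refer to $n$ independent uniform rows, and write $(n)_k=n!/(n-k)!$. The Cauchy--Binet formula, applied to $G$ and to its minors, gives $\E_0\det G=(n)_d$ and $\E_0\adj G=(n)_{d-1}I$. Since $\adj G\succeq0$ also for singular $G$, we get $\E G^{-1}\preceq(n)_{d-1}I/(n)_d=I/s$.

Now consider
\[
 x_i^\top(\adj G)\,x_j=-\det\begin{pmatrix}G&x_j\\x_i^\top&0\end{pmatrix}.
\]
This equals $H_{ij}\det G$ if $G$ is nonsingular, and vanishes otherwise because $x_j$ lies in the range of $G$. By row and column operations, it does not change when the terms with indices $i$ and $j$ are removed from $G$. For $i\ne j$, independence and $\av{xe}=0$ therefore give $\E[H_{ij}e_ie_j]=0$. For $i=j$ they give $\E[H_{ii}e_i^2]=(n-1)_{d-1}\V_1/(n)_d=\V_1/n$.
\end{proof}

\begin{lemma}\label{lem:step}
Condition on the list before a step, and mark the quantities after the step by a prime. Step \textup{(E1)} satisfies
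\[
 G'^{-1}\preceq G^{-1},\qquad\E\Psi'\le\Psi+\frac{\av{he^2}}\gamma,\qquad\E\Phi'=\Phi+\frac{\av{he^2}-\|u\|^2}\gamma .
\]
Step \textup{(E2)} satisfies
\[
 \E G'^{-1}\preceq\Big(1+\frac1s\Big)G^{-1},\qquad\E\Psi'\le\Psi,\qquad\E\Phi'\le\Phi+\frac\Psi s .
\]
\end{lemma}

\begin{proof}
The fit has the residual sum of squares $R=\sum_ie_i^2-\Phi$ on the list. All updates below follow from the Sherman--Morrison formula.

\emph{Appending.} A new row $(x,e)$ increases $G$, so no old diagonal entry of $H$ increases, and the new diagonal entry is $h/(1+h)$. This gives the first two claims. The sum $R$ increases by $(e-x^\top u)^2/(1+h)$. Since $\av{(e-x^\top u)^2}=\av{e^2}+\|u\|^2$,
\[
 \gamma\,\E(\Phi'-\Phi)=\av{(1+h)e^2}-\av{(e-x^\top u)^2}=\av{he^2}-\|u\|^2 .
\]

\emph{Deleting.} Removing an entry $i$ with $H_{ii}<1$ adds $G^{-1}x_ix_i^\top G^{-1}/(1-H_{ii})$ to $G^{-1}$. The expected increment is at most $s^{-1}G^{-1}GG^{-1}=G^{-1}/s$. Fix an entry $j$, and count its diagonal entry as zero if it is deleted. The expected change of $H_{jj}$ is at most
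\[
 -\frac{(1-H_{jj})H_{jj}}s+\frac1s\sum_{i\ne j}H_{ij}^2=0,
\]
because $H^2=H$. Hence $\E\Psi'\le\Psi$. Finally, $R$ decreases by $(e_i-x_i^\top u)^2/(1-H_{ii})$, so that
\[
 s\,\E(\Phi'-\Phi)\le R-\sum_i(1-H_{ii})e_i^2=\Psi-\Phi\le\Psi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $g=1+1/s$. The index $t$ refers to $S_t$, and the superscript $+$ to the list obtained from $S_t$ by (E1). Lemmas~\ref{lem:start} and~\ref{lem:step} give $\E G_t^{-1}\preceq g^tI/s$, and therefore
\[
 \E\gamma_t\le1+\frac{g^td}s,\qquad\E\av{h_te^2}\le\frac{g^t\V_1}s .
\]
Since $\gamma_t\ge1$, induction gives $\E\Psi_{t+1}\le\E\Psi_t^+\le g^{t+1}\V_1$. Put $b_t=\E[\|u_t\|^2/\gamma_t]$. Then
\[
 \E\Phi_t^+\le\E\Phi_t+\frac{g^t\V_1}s-b_t,\qquad\E\Phi_{t+1}\le\E\Phi_t^++\frac{g^{t+1}\V_1}s .
\]
Add these inequalities, starting from $\E\Phi_0=\V_1$ and ending at $\E\Phi_{s-1}^+\ge0$. As $s^{-1}\sum_{t<s}g^t=g^s-1\le\eu-1$, we obtain
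\[
 \sum_{t<s}b_t\le(2\eu-1)\,\V_1 .
\]
By Jensen's inequality, a round is accepted with probability $\pi\ge(1+(\eu-1)d/s)^{-1}$. The expected excess loss of the returned list is
\[
 \frac1{\pi s}\sum_{t<s}b_t\le(2\eu-1)\,\frac{s+(\eu-1)d}{s^2}\,\V_1\le\frac{8(n+1)}{s^2}\,\V_1 ,
\]
since $s+d=n+1$ and $(2\eu-1)(\eu-1)<8$.

It remains to see that $B_{d,\kappa}(n)\le d$. A volume sample of size $d$ has $\E L(\hat W)\le(d+1)L^*$ \citep{derezinski2017}. Its fit interpolates its rows, so repeating one of them $n-d$ more times does not change the fit.
\end{proof}

\section{One label}\label{sec:one}

\begin{theorem}[One label]\label{thm:one}
For all $d\ge1$, $\kappa\ge1$ and $n\ge d$,
\[
 A^{(1)}_{d,\kappa}(n)\ge\frac z{2+z}\qquad\text{and}\qquad A^{(1)}_{d,\kappa}(n)\ge\frac1{96}\min\Big\{d,\ \frac{d\kappa}s\Big\}.
\]
\end{theorem}

\paragraph{Bundles.} All our lower bounds use the following datasets. There is a \emph{base space} $\R^K$. Each \emph{bundle} $i$ has a base vector $b_i\in\R^K$, a label $y_i$, a mass $\mu_i>0$ and $r_i\ge0$ private coordinates, so that $d=K+\sum_ir_i$. The rows of the bundle have the label $y_i$ and share its mass equally. Their features equal $b_i$ in the base space, a vector $v$ in the private coordinates of the bundle, and zero elsewhere.

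In a \emph{parallel} bundle $v$ runs through the vectors $\pm\sqrt{r_i}\,\be_l$, as in the lower bounds of \citet{borodow2026}. In a \emph{series} bundle $v$ runs through the $r_i+1$ vertices of a centered regular simplex with $\|v\|^2=r_i$. If $r_i=0$, the bundle is a single row.

In both cases $v$ has mean zero and second moment $I$. So $\Sigma$ is block diagonal, with base block $\Sigma_0=\sum_i\mu_ib_ib_i^\top$, and the rows of bundle $i$ have leverage
\begin{equation}\label{eq:lev}
 \frac{r_i+\tau_i}{\mu_i},\qquad\text{where}\quad\tau_i=\mu_i\,b_i^\top\Sigma_0^{-1}b_i\in[0,1],\quad\sum_i\tau_i=K .
\end{equation}
Consider one label and a parameter with base part $w$, and put $\Delta_i=y_i-b_i^\top w$. Bundle $i$ contributes at least $\mu_i\Delta_i^2$ to the loss, with equality if its private coefficients vanish.

\begin{lemma}\label{lem:bundle}
Consider a nonsingular selection that takes $r_i+\sigma_i$ rows from bundle $i$. Then $\sigma_i\ge0$ and $\sum_i\sigma_i=K+s-1$. The base part of the fit is the unique minimizer of $\sum_it_i\Delta_i^2$, for weights $t_i\ge0$ that do not depend on the labels and vanish when $\sigma_i=0$. They have the following properties.
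\begin{enumerate}
\item[(i)] A parallel bundle has $t_i\le\min\{r_i+\sigma_i,\,2\sigma_i\}$. If $r_i\ge1$ and $\sigma_i=1$, then $t_i\in\{0,2\}$.
\item[(ii)] A series bundle is either \emph{complete}, with $t_i\ge r_i+1$, or \emph{cut}, with $t_i=0$. A cut bundle contributes $\mu_i(r_i+1)\Delta_i^2$ to the loss of the fit.
\end{enumerate}
\end{lemma}

\begin{proof}
The selected rows must span each private block, so $\sigma_i\ge0$, and $\sum_i\sigma_i=n-d+K$. Minimizing the selected loss over the private coefficients leaves $\sum_it_i\Delta_i^2$. The matrix $\sum_it_ib_ib_i^\top$ is a Schur complement of $G$ and hence nonsingular. If $r_i=0$, then $t_i=\sigma_i$ and all claims are clear. Let $r_i\ge1$.

In a parallel bundle let $k_l^\pm$ be the counts of $\pm\sqrt{r_i}\,\be_l$ and let $k_l=k_l^++k_l^-\ge1$. Then $t_i=\sum_l4k_l^+k_l^-/k_l$. The $l$th term is zero if $k_l=1$ and at most $k_l\le2(k_l-1)$ otherwise. It is $0$ or $2$ if $k_l=2$.

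In a series bundle, the private coefficients can produce any $r_i+1$ residuals with mean $\Delta_i$. If every vertex has a count $k_v\ge1$, then $t_i=(r_i+1)^2/\sum_vk_v^{-1}\ge r_i+1$. Otherwise exactly one vertex is missing. The others are interpolated, and the missing one has the residual $(r_i+1)\Delta_i$.
\end{proof}

\paragraph{Two bundles.} Let $K=1$, let $0\le q<d$ be an integer and let $p\in(0,1)$ be rational. The \emph{heavy} bundle is a series bundle with $q$ private coordinates, base vector $\xi>0$, label $1$ and mass $\mu$. The \emph{light} bundle is a parallel bundle with $d-1-q$ private coordinates, base vector $1$, label $0$ and mass $1-\mu$. We take
\[
 \mu=\frac{q+p}{d\kappa},\qquad\xi^2=\frac p{1-p}\cdot\frac{1-\mu}\mu .
\]
The values of $\tau$ are $p$ and $1-p$. By \eqref{eq:lev}, the heavy rows have leverage $d\kappa$ and the light rows have leverage $(d-q-p)/(1-\mu)\le d$. The full fit has the base part $p/\xi$, and $L^*=\mu(1-p)$ and $\Sigma_0=\mu\xi^2/p$. A nonsingular selection with weights $t_H$ and $t_L$ has the base fit $\hat p/\xi$, and
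\begin{equation}\label{eq:two}
 \rho\ge\frac{(\hat p-p)^2}{p(1-p)}\ge\frac{\hat p^2}p-1,\qquad\text{where}\quad\hat p=\frac{t_H\xi^2}{t_H\xi^2+t_L}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write $A=A^{(1)}_{d,\kappa}(n)$ and $U=\min\{d,d\kappa/s\}$. First take $q=0$ and $p=z/(2+2z)$. Then $\xi^2\ge d\kappa$ and $t_L\le n$, so $\hat p=0$ or $\hat p\ge z/(1+z)=2p$. By \eqref{eq:two}, $A\ge p/(1-p)=z/(2+z)$. In particular,
\begin{equation}\label{eq:fifth}
 A\ge\frac{d\kappa}{2s+3d\kappa}\ge\frac15\min\{1,U\}.
\end{equation}

Next we show that $1+A\ge U/16$. We may assume $d\ge4$. Take $q=\lfloor d/4\rfloor$ and $p/(1-p)=4s/(d\kappa)$. Since $q+1\le d/2$, we have $(1-\mu)/\mu\ge d\kappa/(2q+2)$, and hence $(q+1)\xi^2\ge2s\ge t_L$. If the heavy bundle is complete, then $\hat p\ge\frac12$ and $1+\rho\ge1/(4p)\ge d\kappa/(16s)$. If it is cut, then the base fit is zero and $1+\rho\ge q+1\ge d/4$.

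For $U\le1$ the theorem follows from \eqref{eq:fifth}. For $U>1$, \eqref{eq:fifth} gives $6A\ge1+A\ge U/16$.
\end{proof}

\section{The leading constant}\label{sec:const}

\begin{theorem}\label{thm:const}
Let $n\ge2d$, and draw a list in $[N]^n$ with probability proportional to $(\det G)^2$. For every design and all labels,
\begin{equation}\label{eq:square}
 \E\,L(\hat W)-L^*\le\frac{\V_1}{n-2d+1}+\frac{\V_2}{(n-2d+1)^2}.
\end{equation}
Moreover, whenever $z=d\kappa/n<\frac12$,
\[
 z\,(1-\sqrt z)\ \le\ B_{d,\kappa}(n)\ \le\ \frac{z\,(1-z)}{(1-2z)^2}.
\]
\end{theorem}

The factor $(\det G)^2$ cancels the denominator of $\|u\|^2$ in \eqref{eq:u}. The expected excess loss becomes a quotient of two second moments of polynomials, which can be compared term by term. The lower bound uses the two bundles of Section~\ref{sec:one}. The proof is in Appendix~\ref{app:const}. We do not claim that this law can be sampled efficiently.

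\section{A barrier near interpolation}\label{sec:barrier}

\begin{theorem}\label{thm:barrier}
There is an absolute constant $c>0$ such that for all $d,m\ge1$, $\kappa\ge1$ and $n\ge d$,
\[
 A^{(m)}_{d,\kappa}(n)\ \ge\ c\,\min\Big\{d,\ \beta\,\frac{d\kappa}s\Big\},\qquad\text{where}\quad\beta=\min\Big\{m,\ \frac ns,\ \sqrt{\frac s\kappa}\Big\}.
\]
\end{theorem}

\paragraph{Outline of the proof.} We use $M\approx\beta$ heavy series bundles, each with a label of its own, and $4K$ light parallel bundles. The base vectors are Gaussian, in a dimension $K$ that is a small multiple of $Ms$. A selection that cuts many heavy bundles has ratio at least of order $d/M$. Otherwise the budget forces the light bundles to form an almost square Gaussian design, with order $s$ eigenvalues of order $s^2/K$. The heavy bundles then move the fit along these eigenvectors, at a cost of order $d\kappa K/s^2$. For a given choice of light bundles this fails with probability $\eu^{-\Omega(Ms)}$, while only $\eu^{O(K)}$ choices have to be distinguished. One dataset therefore defeats all selections. The proof is in Appendix~\ref{app:barrier}.

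\paragraph{The minimax rate and the value of labels.} We can now combine the bounds.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $d,m\ge1$, $\kappa\ge1$ and $n\ge d$.
\begin{enumerate}
\item[(i)] If $n\ge2d$, then $A^{(m)}_{d,\kappa}(n)\asymp B_{d,\kappa}(n)\asymp\min\{d,\,d\kappa/n\}$.
\item[(ii)] If $s\le\kappa$ or $s^3\ge\kappa d^2$, then $B_{d,\kappa}(n)\asymp\min\{d,\,d\kappa n/s^2\}$. The same holds for $A^{(m)}_{d,\kappa}(n)$ if, in addition, $m\ge n/s$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:blind}. If $n\ge2d$, then $n/2\le s\le n$, and Theorem~\ref{thm:one} gives the lower bounds in (i) and (ii). It also covers $s\le\kappa$. If $n<2d$ and $s^3\ge\kappa d^2$, then $\sqrt{s/\kappa}\ge d/s\ge n/(2s)$. So $\beta\ge n/(2s)$ for $m\ge n/s$, and Theorem~\ref{thm:barrier} applies. By Lemma~\ref{lem:reduce} the bound passes to $B_{d,\kappa}(n)$.
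\end{proof}

\begin{corollary}[Value of labels]\label{cor:value}
For all $d$, $m$, $\kappa$ and $n\ge d$, the quotient $B_{d,\kappa}(n)/A^{(m)}_{d,\kappa}(n)$ is at most $768\,(n+1)/s$. In particular it is at most $1536$ if $n\ge2d$. If $z<\frac12$, it is at most $2/(1-2z)^2$.
\end{corollary}

This follows by dividing the upper bounds of Theorems~\ref{thm:blind} and~\ref{thm:const} by the lower bounds of Theorem~\ref{thm:one}.

\section{Discussion}\label{sec:disc}

We have found the order of the minimax ratio for all $n\ge2d$, with and without labels, and the label-blind order for all smaller budgets outside one window. Three questions are not settled here.

\emph{One label near interpolation.} For $n=(1+\varepsilon)d$, fixed $\kappa$ and large $d$, we only know that $A^{(1)}_{d,\kappa}(n)$ lies between the orders $\kappa/\varepsilon$ and $\kappa/\varepsilon^2$. The union bound in Theorem~\ref{thm:barrier} needs about $1/\varepsilon$ labels to reach the upper end. If the lower end is the truth, then the value of labels is unbounded as $\varepsilon\to0$.

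\emph{The window.} For $\kappa<s<(\kappa d^2)^{1/3}$, our bounds on $B_{d,\kappa}(n)$ are of the orders $d\sqrt{\kappa/s}$ and $\min\{d,\kappa d^2/s^2\}$. They agree at both ends of the window but not inside it.

\emph{Constants.} We do not determine the label-aware leading constant, the main open problem of \citet{borodow2026}. Nor do we know whether the dimension-free gain proved there is already present when $n$ is a large absolute multiple of $d\kappa$.

\appendix

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

\subsection{Upper bound}

Let $m=1$ and $\Sigma=I$. Let $X\in\R^{n\times d}$ and $e\in\R^n$ contain the features and residuals of $n$ independent uniform rows, with expectation $\E_0$. Since $(\adj G)X^\top=0$ for singular $G$, the expected excess loss is
\begin{equation}\label{eq:quot}
 \frac{\E_0\|(\adj G)X^\top e\|^2}{\E_0(\det G)^2}.
\end{equation}

\emph{Two bases.} Fix $v\in\R^d$ and put $\tilde X=X+\theta ev^\top$. By the Cauchy--Binet formula,
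\begin{equation}\label{eq:cb}
 \det G+\theta\,v^\top(\adj G)X^\top e=\det(X^\top\tilde X)=\sum_{|S|=d}\det X_S\det\tilde X_S .
\end{equation}
Each summand is linear in $x_i\tilde x_i^\top$ for every $i\in S$, and $\E_0\,x_i\tilde x_i^\top=I=\sum_l\be_l\be_l^\top$. Let $T\subseteq S$ have $k$ elements and put $P_T=X_TX_T^\top$. Averaging over the rows in $S\setminus T$ and using the Cauchy--Binet formula again gives
\begin{align*}
 \E_0\big[\det X_S\det\tilde X_S\,\big|\,\text{rows in }T\big]&=(d-k)!\,\det(X_T\tilde X_T^\top)\\
 &=(d-k)!\,\big(\det P_T+\theta\,e_T^\top(\adj P_T)X_Tv\big).
\end{align*}
Now square each of the two coefficients in \eqref{eq:cb} and expand over pairs $(S,S')$. The two factors are independent given the rows in $T=S\cap S'$. The number of pairs with $|T|=k$ is $c_k/((d-k)!)^2$, where
\[
 c_k=\frac{n!}{k!\,(n-2d+k)!}.
\]
Let $v$ run through an orthonormal basis, and use $(\adj P)P(\adj P)=(\det P)\adj P$. Then \eqref{eq:quot} equals
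\begin{equation}\label{eq:quot2}
 \frac{\sum_{k=1}^dc_kU_k}{\sum_{k=0}^dc_kZ_k},\qquad Z_k=\E_0(\det P)^2,\qquad U_k=\E_0\big[\det P\cdot e_{[k]}^\top(\adj P)\,e_{[k]}\big],
\end{equation}
where $P=P_{[k]}$ and $Z_0=1$.

\emph{Diagonal terms.} The entry $(\adj P)_{ii}$ is the Gram determinant of the other $k-1$ rows, and $\det P\le\|x_i\|^2(\adj P)_{ii}$. Each diagonal term of $U_k$ is therefore at most $Z_{k-1}\V_1$.

\emph{Off-diagonal terms.} Condition on the rows $3,\dots,k$, with Gram matrix $P'$. Let $a$ and $b$ be the projections of $x_1$ and $x_2$ onto the orthogonal complement of these rows. By the Schur complement formula,
\[
 \det P\cdot(\adj P)_{12}=(\det P')^2\big(\langle a,b\rangle^3-\|a\|^2\|b\|^2\langle a,b\rangle\big).
\]
Multiply by $e_1e_2$ and average over the first two rows. The subtracted term gives $\|\E_0[e_1\|a\|^2a]\|^2\ge0$ and may be dropped. Since $\E_0aa^\top\preceq I$, Bessel's inequality gives
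\[
 \E_0\big[e_1e_2\langle a,b\rangle^3\big]=\sum_{l,l'}\big\|\E_0[e_1a_la_{l'}\,a]\big\|^2\le\sum_{l,l'}\E_0\big[e_1^2a_l^2a_{l'}^2\big]\le\V_2 .
\]

Altogether $U_k\le kZ_{k-1}\V_1+k(k-1)Z_{k-2}\V_2$, where the last term is absent for $k=1$. Since $kc_k=c_{k-1}/(n-2d+k)\le c_{k-1}/(n-2d+1)$, \eqref{eq:quot2} implies \eqref{eq:square}. If $z<\frac12$, then $n>2d$ and $z':=d\kappa/(n-2d+1)\le z/(1-2z)$. Hence $B_{d,\kappa}(n)\le z'+z'^2\le z(1-z)/(1-2z)^2$.

\subsection{Lower bound}

We use the two label families of \citet{borodow2026}, with an estimate that is uniform in $d$ and $\kappa$. Take the two bundles of Section~\ref{sec:one} with $q=0$ and $p=\frac12$, so that $\xi^2=2d\kappa-1$. Repeat all rows so that the number $N_1$ of heavy rows is even and larger than $n+1$. For a nonsingular selection write $\hat p=(1+\delta)/2$, where $|\delta|\le1$.

\emph{Constant labels.} If all heavy rows have the label one, then $\rho\ge\delta^2$ by \eqref{eq:two}.

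\emph{Random signs.} Give the heavy rows uniformly random signs with sum zero, and regard each of them as a bundle. The full fit is zero and $L^*=\mu$. The base fit of a selection is $\xi\zeta/R$, where $R=t_H\xi^2+t_L$ and $\zeta$ is the sum of the $t_H$ selected signs. Two different signs have correlation $-1/(N_1-1)$, so $\E\zeta^2\ge\chi\,t_H$ with $\chi=1-n/(N_1-1)$. As $\Sigma_0=2\mu\xi^2$, the mean ratio is at least $2\chi t_H\xi^4/R^2=2\chi\hat p\,\xi^2/R$. From $n\ge t_H+t_L=R\,(\hat p/\xi^2+1-\hat p)$ we get
\[
 \frac{2\hat p\,\xi^2}R\ge\frac{2\hat p^2+2\xi^2\hat p(1-\hat p)}n=\frac{d\kappa(1-\delta^2)+\delta+\delta^2}n\ge z\,(1-|\delta|).
\]
The last step holds because $d\kappa\,|\delta|(1-|\delta|)+\delta+\delta^2\ge|\delta|+\delta\ge0$.

Let $Q$ be a law on nonsingular selections. If $\E_Q\delta^2\ge z$, the constant labels cost at least $z$. Otherwise $\E_Q|\delta|\le\sqrt z$, and some choice of signs costs at least $\chi z(1-\sqrt z)$. Letting $N_1\to\infty$ completes the proof.

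\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

\subsection{The base vectors}

We use three standard facts about matrices with independent standard normal entries.
\begin{enumerate}
\item[(G1)] There are absolute constants $c_1,c_2,c_3,C_1>0$ such that, for $1\le l\le K/2$, the $l$th smallest singular value of a $K\times K$ matrix lies in $[c_1l/\sqrt K,\,c_2l/\sqrt K]$ with probability at least $1-C_1\eu^{-c_3l^2}$ (\citealp{szarek1990,szarek1991}; see also \citealp[Section~1]{wei2016}).
\item[(G2)] The smallest singular value of a $J\times M$ matrix with $J\ge M$ has mean at least $\sqrt J-\sqrt M$ \citep{davidson2001}.
\item[(G3)] A function that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\eu^{-t^2/(2L^2)}$ \citep{davidson2001}.
\end{enumerate}

\begin{lemma}\label{lem:frame}
There are absolute constants $C_0\ge128$ and $C$ with the following property. Let $M,J,K$ be positive integers with
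\begin{equation}\label{eq:range}
 4M\le J,\qquad6J\le K\le MJ/C_0,
\end{equation}
and put $\lambda=J^2/K$. There are vectors $a_1,\dots,a_{4K},\xi_1,\dots,\xi_M\in\R^K$, any $K$ of them linearly independent, with $\sum_ia_ia_i^\top\succeq\frac K4I$, such that the following holds. Let $\Xi$ have the columns $\xi_j$, and let $G_S=\sum_{i\in S}a_ia_i^\top$. For all disjoint $S,T\subseteq[4K]$ with $|S|=K-J$ and $|T|\le2J$:
\begin{enumerate}
\item[(i)] $\tr\big(\Xi^\top(G_S+\lambda I)^{-1}\Xi\big)\le CMK/J$;
\item[(ii)] there is an orthogonal projection $P$ with $Pa_i=0$ for $i\in T$ and $\|PG_S\|\le C\lambda$, such that fewer than $M/4$ eigenvalues of $\Xi^\top P\,\Xi$ are below $J/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take all vectors independent and standard normal. Almost surely any $K$ of them are linearly independent. By \eqref{eq:range}, $J^2\ge4C_0K$ and $K\ge M\ge6C_0$.

\emph{The vectors $a_i$.} By (G2) and (G3), the bound $\sum_ia_ia_i^\top\succeq\frac K4I$ fails with probability at most $\eu^{-K/8}$. The estimate (G1) holds for all sets of $K$ vectors $a_i$ and all $J\le l\le K/2$, except with probability at most $2^{4K}KC_1\eu^{-c_3J^2}$. For large $C_0$ these probabilities add up to less than one. Fix vectors $a_i$ with both properties.

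Write $\lambda_l(\cdot)$ for the $l$th smallest eigenvalue, and extend $S$ to a set $S'$ of size $K$. By interlacing, $\lambda_l(G_S)\le\lambda_l(G_{S'})\le\lambda_{l+J}(G_S)$. Hence $\lambda_{3J}(G_S)\le9c_2^2\lambda$, and
\[
 \tr(G_S+\lambda I)^{-1}\le\frac{2J}\lambda+\sum_{J<l\le K/2}\frac K{c_1^2l^2}+\frac{K^2}{c_1^2\lfloor K/2\rfloor^2}\le\frac{C_2K}J
\]
for an absolute constant $C_2$. The span of the lowest $3J$ eigenvectors of $G_S$ contains a subspace of dimension $J$ that is orthogonal to all $a_i$ with $i\in T$. Let $P$ project onto it. Then $\|PG_S\|\le9c_2^2\lambda$, and $P$ does not depend on $\Xi$.

\emph{The vectors $\xi_j$.} Fix $S$ and $T$. The function $\|(G_S+\lambda I)^{-1/2}\Xi\|_F$ is $\lambda^{-1/2}$-Lipschitz and has mean at most $\sqrt{C_2MK/J}$. By (G3) it exceeds this bound by $\sqrt{MK/J}$ with probability at most $\eu^{-MJ/2}$.

In an orthonormal basis of the range of $P$, the matrix $P\Xi$ is a standard Gaussian $J\times M$ matrix. Let $k=\lceil M/4\rceil$, and let $f$ be its Frobenius distance from the matrices of rank at most $M-k$. Then $f^2$ is the sum of the $k$ smallest eigenvalues of $\Xi^\top P\,\Xi$. The function $f$ is $1$-Lipschitz, and (G2) gives $\E f\ge\sqrt k\,(\sqrt J-\sqrt M)\ge\frac12\sqrt{kJ}$. By (G3), $f^2\ge kJ/16$ except with probability at most $\eu^{-kJ/32}\le\eu^{-MJ/128}$. When $f^2\ge kJ/16$, at most $k-1<M/4$ eigenvalues are below $J/16$.

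There are at most $3^{4K}$ pairs $(S,T)$, and $MJ\ge C_0K$. For large $C_0$, some $\Xi$ satisfies (i) and (ii) for all pairs.
\end{proof}

\subsection{The construction}

\begin{proposition}\label{prop:barrier}
There is an absolute constant $c_0>0$ such that, if \eqref{eq:range} holds, $J\ge2s$ and $K\le d/16$, then
\[
 1+A^{(M)}_{d,\kappa}(n)\ \ge\ c_0\,\min\Big\{\frac dM,\ \frac{d\kappa K}{J^2}\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{The bundles.} Take the vectors of Lemma~\ref{lem:frame} and put
\[
 q=\Big\lfloor\frac d{4M}\Big\rfloor\ge\frac d{8M},\qquad\eta=\frac J{K(q+1)} .
\]
There are $M$ \emph{heavy} series bundles. The $j$th has $q$ private coordinates, base vector $\sqrt\eta\,\xi_j$ and label $\be_j\in\R^M$. There are $4K$ \emph{light} parallel bundles, with base vectors $a_i$ and label zero. They share the remaining $d-K-Mq\ge d/2$ coordinates as evenly as possible, so each has $r_i\ge d/(16K)\ge1$.

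\emph{The masses.} Let $\theta_i=1$ for light bundles and $\theta_i=1/\kappa$ for heavy bundles. We choose masses with
\begin{equation}\label{eq:mass}
 \mu_i=\frac{\theta_i(r_i+\tau_i)}Z,\qquad Z=\sum_i\theta_i(r_i+\tau_i),
\end{equation}
where the $\tau_i$ are given by \eqref{eq:lev}. They exist by Brouwer's theorem, because \eqref{eq:mass} followed by \eqref{eq:lev} is a continuous map of the cube of vectors $\tau$ to itself. Then $Z\le d$, and all leverages are $Z/\theta_i\le d\kappa$.

These masses may be irrational, which is harmless. Take $\kappa$ rational, and perturb the base vectors and the masses to rational values. The new $\tau_i$ are rational. Define masses $\mu_i'$ from them by \eqref{eq:mass}, and multiply the features and labels of bundle $i$ by $(\mu_i/\mu_i')^{1/2}$. This preserves the second moment and gives a dataset with rational masses $\mu'_i$ and leverages at most $d\kappa$. Since any $K$ base vectors are independent, a small perturbation does not change which selections are nonsingular. As the perturbation vanishes, the factors tend to one and the ratios of these finitely many selections converge. So it suffices to bound the ratios under \eqref{eq:mass}.

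The zero parameter shows that
\begin{equation}\label{eq:opt}
 L^*\le\frac{M(q+1)}{\kappa Z},
\end{equation}
and $L^*>0$ because the $a_i$ span $\R^K$. Fix a nonsingular selection.

\emph{Many cut bundles.} If heavy bundle $j$ is cut, then the $j$th label vanishes on all bundles of positive weight, so its base fit is zero. By Lemma~\ref{lem:bundle}(ii), this label has loss at least $q(q+1)/(\kappa Z)$. If at least $M/4$ heavy bundles are cut, \eqref{eq:opt} gives $1+\rho\ge q/4\ge d/(32M)$. From now on assume that the set $\mathcal C$ of complete heavy bundles has more than $3M/4$ elements.

\emph{The light design.} At least $K$ bundles have positive weight. Each of them has $\sigma_i\ge1$, and $\sum_i\sigma_i=K+s-1$. So there are fewer than $K+s$ such bundles, and fewer than $s$ of them have $\sigma_i\ge2$. By Lemma~\ref{lem:bundle}(i), at least $K-M-s\ge K-J$ light bundles have weight exactly $2$. Let $S$ consist of $K-J$ of them, and let $T$ consist of the other light bundles of positive weight. Then $|T|\le J+s\le2J$. With the projection $P$ of Lemma~\ref{lem:frame}, the matrix $F=2G_S+\sum_{i\in T}t_ia_ia_i^\top$ satisfies
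\begin{equation}\label{eq:light}
 F\succeq G_S,\qquad\|PF\|\le2C\lambda .
\end{equation}

\emph{The normal equations.} Let $\Xi_{\mathcal C}$ consist of the columns of $\Xi$ in $\mathcal C$. Let the columns of $W$ be the base fits of the labels in $\mathcal C$, multiplied by $\sqrt\eta$. Let $R$ be diagonal with the entries $1/(\eta t_j)$, $j\in\mathcal C$, so that $0\prec R\preceq(K/J)I$. With $Y=R^{-1}(I-\Xi_{\mathcal C}^\top W)$, the normal equations of Lemma~\ref{lem:bundle} read
\begin{equation}\label{eq:normal}
 FW=\Xi_{\mathcal C}Y,\qquad\Xi_{\mathcal C}^\top W+RY=I .
\end{equation}
Multiplying the second equation by $Y^\top$ gives $Y^\top=W^\top FW+Y^\top RY$. Thus $Y$ is symmetric and $W^\top FW\preceq Y$.

Define $\omega\ge0$ by $\|W\|_F^2=\omega^2M/J$. We show that $\omega$ is bounded below. Let $\Pi$ be the spectral projection of $\Xi_{\mathcal C}^\top P\,\Xi_{\mathcal C}$ for the eigenvalues that are at least $J/16$. By Lemma~\ref{lem:frame}(ii) and interlacing, $\tr\Pi\ge M/2$. By \eqref{eq:light} and \eqref{eq:normal},
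\begin{equation}\label{eq:force}
 \|\Pi Y\|_F\le\frac4{\sqrt J}\|P\,\Xi_{\mathcal C}Y\|_F=\frac4{\sqrt J}\|PFW\|_F\le8C\omega\sqrt M\,\frac JK .
\end{equation}
The second equation of \eqref{eq:normal} gives
\[
 \frac M2\le\tr\Pi=\tr(\Xi_{\mathcal C}^\top W\Pi)+\tr(RY\Pi).
\]
The last term is at most $\|R\|_F\|Y\Pi\|_F\le8C\omega M$. For the other term, the Cauchy--Schwarz inequality, Lemma~\ref{lem:frame}(i) and \eqref{eq:force} give
\begin{align*}
 \big(\tr(\Xi_{\mathcal C}^\top W\Pi)\big)^2&\le\tr\big(\Xi_{\mathcal C}^\top(F+\lambda I)^{-1}\Xi_{\mathcal C}\big)\cdot\tr\big(\Pi W^\top(F+\lambda I)W\Pi\big)\\
 &\le\frac{CMK}J\big(\tr(\Pi Y)+\lambda\|W\|_F^2\big)\le CM^2\,(8C\omega+\omega^2).
\end{align*}
Hence $\frac12\le\sqrt{C(8C\omega+\omega^2)}+8C\omega$, and $\omega\ge\omega_0$ for an absolute constant $\omega_0>0$.

\emph{The loss.} Every light bundle has mass at least $d/(16KZ)$, and $\sum_ia_ia_i^\top\succeq\frac K4I$. The light bundles therefore contribute at least
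\[
 \frac d{64Z}\cdot\frac{\|W\|_F^2}\eta\ge\frac{\omega_0^2\,dK\,M(q+1)}{64\,ZJ^2}
\]
to the loss. Dividing by \eqref{eq:opt} gives $1+\rho\ge\omega_0^2\,d\kappa K/(64J^2)$.
\end{proof}

\subsection{Choice of the parameters}

If $\beta\le8C_0$, then Theorem~\ref{thm:barrier} follows from Theorem~\ref{thm:one}. Let $\beta>8C_0$. Then $s\le n/2$, and hence $n\le2d$ and $s\le d$. Take
\[
 M=\lfloor\beta\rfloor\le m,\qquad J=4s,\qquad K=\lfloor MJ/C_0\rfloor .
\]
Since $7C_0\le M\le\sqrt s$, condition \eqref{eq:range} holds. Since $Ms\le n$ and $C_0\ge128$, we have $K\le n/32\le d/16$. So Proposition~\ref{prop:barrier} applies. The inequality $\beta^2\le s/\kappa$ gives $d/M\ge\beta d\kappa/s$, and $K\ge\beta J/(4C_0)$ gives $d\kappa K/J^2\ge\beta d\kappa/(16C_0s)$. Finally $A^{(m)}_{d,\kappa}(n)\ge\frac15$ by \eqref{eq:fifth}, because $s\le d$. Therefore
\[
 6A^{(m)}_{d,\kappa}(n)\ge1+A^{(m)}_{d,\kappa}(n)\ge\frac{c_0}{16C_0}\cdot\beta\,\frac{d\kappa}s,
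\]
which proves the theorem.

\begin{thebibliography}{99}
\bibitem[Borodow(2026)]{borodow2026} E.~Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
\bibitem[Boutsidis et~al.(2013)]{boutsidis2013} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal coresets for least-squares regression. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem[Chen and Price(2019)]{chen2019} X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.
\bibitem[Davidson and Szarek(2001)]{davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[Derezi\'nski and Warmuth(2017)]{derezinski2017} M.~Derezi\'nski and M.~K. Warmuth. Unbiased estimates for linear regression via volume sampling. In \emph{NeurIPS}, 2017.
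\bibitem[Derezi\'nski and Warmuth(2018)]{derezinski2018reverse} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{Journal of Machine Learning Research}, 19, 2018.
\bibitem[Derezi\'nski et~al.(2018)]{derezinski2018} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Leveraged volume sampling for linear regression. In \emph{NeurIPS}, 2018.
\bibitem[Derezi\'nski et~al.(2022)]{derezinski2022} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random design regression. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Dolbeault and Chkifa(2023)]{dolbeault2023} M.~Dolbeault and M.~A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
\bibitem[Hanneke et~al.(2025a)]{hanneke2025erm} S.~Hanneke, S.~Moran, A.~Shlimovich, and A.~Yehudayoff. Data selection for ERMs. In \emph{COLT}, 2025.
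\bibitem[Hanneke et~al.(2025b)]{hanneke2025open} S.~Hanneke, S.~Moran, A.~Shlimovich, and A.~Yehudayoff. Open problem: Data selection for regression tasks. In \emph{COLT}, 2025.
\bibitem[Hsu et~al.(2014)]{hsu2014} D.~Hsu, S.~M. Kakade, and T.~Zhang. Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics}, 14, 2014.
\bibitem[Lai and Wei(1982)]{lai1982} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 1982.
\bibitem[Lau and Zhou(2020)]{lau2020} L.~C. Lau and H.~Zhou. A local search framework for experimental design. arXiv:2010.15805, 2020.
\bibitem[Liu and Wang(2026)]{liu2026} Z.~Liu and H.~Wang. Weighted data selection: Sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.
\bibitem[Raskutti and Mahoney(2016)]{raskutti2016} G.~Raskutti and M.~W. Mahoney. A statistical perspective on randomized sketching for ordinary least-squares. \emph{Journal of Machine Learning Research}, 17, 2016.
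\bibitem[Szarek(1990)]{szarek1990} S.~J. Szarek. Spaces with large distance to $\ell_\infty^n$ and random matrices. \emph{American Journal of Mathematics}, 112, 1990.
\bibitem[Szarek(1991)]{szarek1991} S.~J. Szarek. Condition numbers of random matrices. \emph{Journal of Complexity}, 7, 1991.
\bibitem[Wei(2016)]{wei2016} F.~Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931, 2016.
\bibitem[Zhang(2026)]{zhang2026} G.~Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
\end{thebibliography}

\end{document}
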